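# On the Sampling Periods that Assure Attack Detectability and Identifiability for the Multi-Rate Linear Cyber-Physical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted system model decides whether severe attacks on a cyber-physical system are detectable. It does so for one sampling schedule at a time, and its size grows with the least common multiple of the sampling periods. We treat all schedules at once, for a discrete-time linear time-invariant plant whose sensors have fixed integer periods and phases. We prove that the schedules assuring detectability are described by one finite monotone formula in congruences modulo greatest common divisors. For rational plants, this formula and the infimum of the total sampling rate are computable. The detection delay has a bound that depends only on the plant order and the number of sensors, although the damage threshold depends on the schedule. The bound is doubly exponential in the number of distinct periods, and such growth is unavoidable. For rational plants, detectability is decidable in polynomial time when the number of distinct periods is fixed, even for periods written in binary, and is PSPACE-complete in general. The positive results extend to attack identification from zero initial deviation. An unmanned aircraft example illustrates the theory.

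## 1 Introduction

An attacker who knows the model of a cyber-physical system (CPS) may be able to drive it far from its nominal behavior while the measurements remain almost unchanged. For single-rate systems, such stealthy attacks are understood through the zero dynamics [2, 3]. A natural defense is to add sensors, but the added sensors usually run at their own rates. Sun, Cho and Hwang [1] studied this situation with the lifted system model. They introduced a severity output, so that only harmful attacks have to be detected, and characterized detectability for a given schedule.

Their motivation was to learn how sensors with different rates provide analytic redundancy. Three questions remain after their test. First, which of the infinitely many choices of periods and phases assure detectability, and how slowly can the sensors run? Second, how soon is a severe attack revealed? A guarantee on the detection time is left as future work in [1]. Third, must one build a model over the whole frame period, which can be exponential in the length of the problem description?

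The closest results do not answer these questions. Dual-rate sampling can remove the zeros used by stealthy attacks [4], and tall two-rate systems generically have no finite nonzero zeros [5]. Multi-rate estimator designs work over a given common period [6, 7]. Without unknown inputs, the loss of observability under sampling is classical [8], and observability is decidable even for data losses described by an automaton [9]. An unknown input changes the problem. It can mask two samples separately without being able to mask them together, so the sensors cannot be analyzed one at a time. Hardness results for secure state reconstruction [10] have a different cause, namely the unknown location of the attack.

In this paper, we answer the three questions for linear time-invariant plants with integer periods and phases, with no genericity or invertibility assumption. The main idea is that every schedule contains a *core* of fast sensors whose common period is bounded in terms of the plant order and the number of sensors. The core must stop all harmful attacks of finite duration by itself. The other sensors serve only to observe its zero dynamics, and their usefulness depends on finitely many coincidences between clocks. This gives:

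- a finite description of all schedules that assure detectability (Theorem 1), with a converse for zero phases and one sensor read at every step (Proposition 2);
- a reduction of rate optimization to a finite list (Theorem 2);
- a delay bound independent of the values of the periods (Theorem 3), with a doubly exponential lower bound (Proposition 3);
- for rational plants, a polynomial-time test for any fixed number of distinct periods, and PSPACE-completeness in general (Theorem 4).

Section 2 states the problem, and Section 3 collects the lemmas. Sections 4 and 5 treat detection and identification. Section 6 gives an example, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Multi-Rate System Model

Following [1], we consider the deviation of the attacked system from the nominal one:

$$
x_{t+1}=Ax_t+Ba_t,\qquad y^i_t=C_ix_t+D_ia_t\quad(i=1,\dots,k),\qquad z_t=Ex_t+Fa_t. \tag{1}
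$$

Here $a$ is the attack input, $y^i$ is the output of sensor $i$, and $z$ is the severity output. These signals have arbitrary finite dimensions. The state dimension is at most $n$, where $n\ge1$. The deviation starts at zero, so we restrict the state to the reachable subspace and assume that $(A,B)$ is reachable. The plant is *rational* if all its matrices are rational.

Sensor $i$ is read at the times

$$
S_i=r_i+N_i\mathbb Z,\qquad 0\le r_i<N_i,
$$

where the period $N_i$ and the phase $r_i$ are integers. We call $\sigma=(S_1,\dots,S_k)$ a *schedule*. Its frame period is $T_\sigma=\operatorname{lcm}(N_1,\dots,N_k)$, and $\kappa\le k$ is its number of distinct periods. A sensor read several times per period is represented by several copies with different phases, which does not increase $\kappa$. Throughout,

$$
h=(k+1)(2n+1).
$$

A *trajectory* is a solution $(x,a)$ of (1) on an interval, with any initial state. An *attack* is a trajectory on $\mathbb Z$ that vanishes at all sufficiently negative times. The *samples* are the values $y^i_t$ with $t\in S_i$. A trajectory is *$J$-silent* if the samples of all sensors $i\in J$ vanish, and *silent* if all samples vanish.

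### 2.2 Attack Detectability and Identifiability

**Definition 1 (Secure schedule).** A schedule is *secure* if there is $K$ such that every attack satisfies

$$
\sup_t\|z_t\|\le K\sup\{\|y^i_s\|: 1\le i\le k,\ s\in S_i\}.
$$

It has *detection delay at most $d$* if there is $K$ such that every attack satisfies, for all $t$,

$$
\|z_t\|\le K\sup\{\|y^i_s\|: 1\le i\le k,\ s\in S_i,\ s\le t+d\}. \tag{2}
$$

By homogeneity and periodicity, a schedule is secure exactly when the attack mode is detectable in the sense of [1, Definition 1].

**Remark 1.** Suppose that additive noise contributes at most $\eta$ to each sample and at most $\eta_z$ to $z$. Raise an alarm when a sample has norm greater than $\eta$. There are then no false alarms. By (2) and superposition, $\|z_t\|>2K\eta+\eta_z$ forces an alarm by time $t+d$. Any transmission latency is added to $d$.

For identification, let $Q$ be a finite set of attack modes, each with its own matrices $B,D_i,F$. For $q\ne q'$, let $\Sigma_{qq'}$ be the system that runs the two modes with independent inputs. Its sensor outputs are $y^{i,q}-y^{i,q'}$, and its severity output is $(z^q,z^{q'})$.

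**Definition 2 (Identifiability).** The set $Q$ is *identifiable* under $\sigma$ if $\sigma$ is secure for every $\Sigma_{qq'}$.

**Remark 2.** This is [1, Definition 2] with both initial deviations equal to zero. Some restriction of this kind is needed. If $E\ne0$, equal nonzero initial states and zero inputs can give identical measurements and arbitrarily large severity.

## 3 Preliminaries

The first lemma is a trajectory form of [1, Theorem 1]. For $z=x$, its condition is strong detectability [11].

**Lemma 1.** *A schedule is secure if and only if $z_t\to0$ along every silent trajectory on $[0,\infty)$.*

*Proof.* See Appendix A.

The next lemma reduces the detection delay to a statement about exactly silent attacks.

**Lemma 2.** *Let $\sigma$ be secure. Suppose that, for every $t$, each attack that is silent on $(-\infty,t+d]$ has $z_t=0$. Then the detection delay is at most $d$.*

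*Proof.* See Appendix B.

Ratios of eigenvalues that are roots of unity are the classical cause of pathological sampling [8]. We need a version of this fact that avoids computing large matrix powers.

**Lemma 3.** *Let $\Phi$ be an invertible real matrix of size at most $n$. For a residue class $O=c+e\mathbb Z$, put $\mathcal A(O)=\operatorname{span}\{\Phi^j:j\in O\}$.*

1. *For any $j_0$, the powers with $j\in O$ and $j\ge j_0$ span $\mathcal A(O)$.*
2. *Let $L\ge1$ be a common multiple of the orders of all roots of unity that are ratios of eigenvalues of $\Phi$. Then $\mathcal A(O)=\mathcal A(O+L\mathbb Z)$.*
3. *If $\Phi$ is rational, these orders are at most $2n^4$, and a spanning set of $\mathcal A(O)$ is computable in time polynomial in the bit lengths of $\Phi,c,e$.*

*Proof.* See Appendix C.

A *core* is a subset $J\subset\{1,\dots,k\}$ together with a progression $S_i$ for each $i\in J$. Its period is $T=\operatorname{lcm}(N_i:i\in J)$, with $T=1$ for $J=\emptyset$. A schedule *extends* the core if it uses these progressions. *Block $j$* is the time interval $[jT,(j+1)T)$.

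Fix a core, and lift (1) over blocks using only the sensors in $J$:

$$
X_{j+1}=\mathbf AX_j+\mathbf BU_j,\qquad Y_j=\mathbf CX_j+\mathbf DU_j,\qquad Z_j=\mathbf EX_j+\mathbf FU_j. \tag{3}
$$

Here $X_j=x_{jT}$, while $U_j,Y_j,Z_j$ stack the inputs, samples and severity values of block $j$.

Let $\mathcal V$ be the maximal output-nulling subspace of (3). We use two standard facts [12, Chapter 7]. A state lies in $\mathcal V$ if it has a $J$-silent continuation for $n$ blocks. There is also a matrix $M$ with

$$
(\mathbf A+\mathbf BM)\mathcal V\subset\mathcal V,\qquad(\mathbf C+\mathbf DM)\mathcal V=0.
$$

Fix such an $M$, rational if the plant is rational. Put $\Phi=(\mathbf A+\mathbf BM)|_{\mathcal V}$ and $\mathcal V_1=\Phi^n\mathcal V$. Then $\mathcal V=\mathcal V_1\oplus\ker\Phi^n$, and $\Phi$ is invertible on $\mathcal V_1$.

For $\xi\in\mathcal V_1$, let $\mu_\xi$ be the $J$-silent trajectory on $\mathbb Z$ with $X_j=\Phi^j\xi$ and $U_j=MX_j$. A *pulse* is a $J$-silent attack of finite support.

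**Lemma 4.**

1. *Given a $J$-silent attack and a finite interval of blocks, there is a pulse that agrees with the attack on that interval and vanishes on all blocks at distance greater than $n$ from it.*
2. *Every $J$-silent trajectory on $[0,\infty)$ agrees, from block $n$ on, with $\mu_\xi+\omega$ for some $\xi\in\mathcal V_1$ and some $J$-silent attack $\omega$.*

*Proof.* The $J$-silent trajectories with an infinite future are exactly those with $X_j\in\mathcal V$ and $U_j=MX_j+v_j$, where $v_j$ is arbitrary in the subspace $\{v:\mathbf Dv=0,\ \mathbf Bv\in\mathcal V\}$. They obey $X_{j+1}=\Phi X_j+\mathbf Bv_j$.

The states of a $J$-silent attack lie in the reachable subspace of this last system. Each such state can be reached from zero, and steered to zero, in $n$ steps. This proves (1). For (2), split the trajectory into its free and forced responses. The component of $X_0$ in $\ker\Phi^n$ disappears after $n$ steps. ∎

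The last lemma selects the core. Its recursion is the one familiar from sums of unit fractions [13].

**Lemma 5.** *Every schedule extends a core such that*

$$
hT\le h^{2^\kappa},\qquad N_i\ge hT\quad\text{for all }i\notin J. \tag{4}
$$

*Proof.* Start with $J=\emptyset$ and $T=1$. While the smallest period $N$ outside $J$ is less than $hT$, add all sensors of period $N$ to $J$. The new core period satisfies $hT'\le hNT\le(hT)^2$. There are at most $\kappa$ steps. ∎

We call this the *canonical core*. It depends only on the schedule and on $n$.

## 4 Attack Detection

### 4.1 Characterization of Secure Schedules

Fix a core. A *pattern* is a set $p$ of pairs $(i,d)$ with $i\notin J$ and $0\le d<hT$, in which each sensor appears at most once. Define the subspace

$$
\mathcal K_p=\{\xi\in\mathcal V_1:\ \text{some pulse has the same values }y^i_d\text{ as }\mu_\xi\text{ for all }(i,d)\in p\}.
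$$

It consists of the motions of the zero dynamics that can be masked simultaneously at all samples of $p$. If $p\subset p'$, then $\mathcal K_{p'}\subset\mathcal K_p$.

For a schedule extending the core, let

$$
O_p=\{j\in\mathbb Z: jT+d\in S_i\text{ for all }(i,d)\in p\}
$$

be the set of blocks at which $p$ *occurs*. It is empty or a residue class. Put

$$
\mathcal H=\{\xi\in\mathcal V_1:\ \Phi^j\xi\in\mathcal K_p\text{ for all patterns }p\text{ and all }j\in O_p\}. \tag{5}
$$

**Proposition 1.** *A schedule extending a given core is secure if the following conditions hold:*

- **(P)** *Every pulse has $z\equiv0$.*
- **(Z)** *For every $\xi\in\mathcal H$, the severity output of $\mu_\xi$ tends to zero as $t\to+\infty$.*

*If $N_i\ge hT$ for all $i\notin J$, both conditions are also necessary.*

*Proof.* See Appendix D.

Condition (P) involves only the core. The remaining periods and phases enter (Z) only through the sets $O_p$. By Lemma 3, only the images of these sets modulo a fixed integer matter. This leads to the main result.

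**Theorem 1.** *For every plant (1), there are an integer $\Lambda\ge1$ and a finite formula $\Psi$ such that a schedule is secure if and only if it satisfies $\Psi$. The formula is built with "and" and "or" from statements*

$$
r_i-r_j\equiv d\pmod{\gcd(N_i,N_j)},\qquad 0\le i,j\le k, \tag{6}
$$

*where each $d$ is a fixed integer and $(r_0,N_0)=(0,\Lambda)$. The constant formulas are allowed. Such a formula also exists for every positive multiple of $\Lambda$. For a rational plant, $\Lambda$ and $\Psi$ are computable.*

*Proof.* See Appendix E.

Statement (6) says that $d\in S_i-S_j$, where $S_0=\Lambda\mathbb Z$. In words, clock $i$ sometimes ticks exactly $d$ steps after clock $j$. The case $i=j$ says that $N_i$ divides $d$. Thus finitely many pairwise coincidences decide security, however long the frame period is.

For zero phases, (6) becomes $\gcd(N_i,N_j)\mid d$. When one sensor is read at every step, the sets of period vectors allowed by Theorem 1 are exactly those that occur.

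**Proposition 2.** *Let $\Lambda\ge1$, and let $\Psi$ be any finite and/or formula in statements $\gcd(N_i,N_j)\mid d$, where $0\le i,j\le k$ and $N_0=\Lambda$. There is a stable rational plant with $k+1$ sensors such that a schedule with zero phases and $N_{k+1}=1$ is secure if and only if it satisfies $\Psi$.*

*Proof.* See Appendix F.

### 4.2 Sampling Rates and Detection Delay

The design problem ranges over infinitely many schedules. The next theorem reduces it to a finite list.

**Theorem 2.** *For every plant, there is a finite list $\mathcal F$ of cores, each satisfying $hT\le h^{2^k}$, with the following properties.*

1. *Every secure schedule extends a core in $\mathcal F$.*
2. *Every core in $\mathcal F$ gives a secure schedule when the remaining sensors have arbitrary phases and arbitrary periods that are pairwise coprime and coprime to $\Lambda$.*

*For a core, put $\rho_i=1/N_i$ if $i\in J$ and $\rho_i=0$ otherwise. If a secure schedule exists, then every continuous cost $\gamma:[0,1]^k\to\mathbb R$ that is nondecreasing in each variable satisfies*

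$$
\inf_{\sigma\ \mathrm{secure}}\gamma(1/N_1,\dots,1/N_k)=\min_{\mathcal F}\gamma(\rho). \tag{7}
$$

*For a rational plant, $\mathcal F$ is computable. In particular, the infimum of $\sum_i1/N_i$ is a rational number that can be computed exactly.*

*Proof.* Let $\mathcal F$ consist of the cores of the certificates in Appendix E. That proof shows that the canonical core of every secure schedule is in $\mathcal F$.

Under the coprimality assumption, $S_i-S_0=\mathbb Z$ and $S_i-S_{i'}=\mathbb Z$ for distinct $i,i'\notin J$. All conditions (9) of the certificate then hold, which proves (2).

Property (1) and monotonicity give "$\ge$" in (7). For "$\le$", give the remaining sensors distinct prime periods and let these tend to infinity. ∎

The core also determines how soon an attack is revealed.

**Theorem 3.** *Every secure schedule has detection delay at most*

$$
(n+1)T-1<h^{2^\kappa},
$$

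*where $T$ is the period of its canonical core. The constant $K$ in (2) may depend on the schedule.*

*Proof.* Condition (P) holds by Proposition 1. Suppose an attack is silent up to time $t+(n+1)T-1$, and let $t$ lie in block $j$. The attack is $J$-silent through block $j+n$, so $X_{j+1}\in\mathcal V$. It therefore agrees through block $j$ with an attack that is $J$-silent forever. Lemma 4(1) and (P) give $z_t=0$. Now apply Lemma 2. ∎

Doubly exponential growth is necessary in both theorems.

**Proposition 3.** *For every $k\ge3$, there is a stable rational plant of order $k$, with one attack input, $k$ scalar sensors and $z=x$, that has a secure schedule with the following properties.*

1. *It has $k$ distinct periods, and its detection delay is at least $2^{2^{k-3}}$.*
2. *Its largest period is at least $2^{2^{k-2}}$, and the whole schedule belongs to every list having properties (1) and (2) of Theorem 2.*

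*Proof.* See Appendix G.

### 4.3 Checking Attack Detectability

**Theorem 4.** *Consider rational plants, with periods and phases written in binary, and let $\ell$ be the input length.*

1. *Security is decidable in deterministic time $\ell^{O(1)}h^{O(\kappa2^\kappa)}$, with absolute implied constants. This is polynomial for every fixed $\kappa$, with any number of sensors and phases.*
2. *Without a bound on $\kappa$, deciding security is PSPACE-complete. Hardness holds for a shift-register plant with one attack input, scalar sensors, $z=x$, zero phases, and periods written in unary.*

*Proof.* See Appendix H.

The algorithm in (1) lifts only the canonical core. Part (2) shows that no test runs in polynomial time for arbitrarily many rates unless $\mathrm P=\mathrm{PSPACE}$.

**Remark 3.** For the memoryless plant $y^i=z=a$, security means that the progressions $S_i$ cover $\mathbb Z$. An irredundant covering by $k$ progressions has common period at most $2^{k-1}$ [14], and recognizing coverings is coNP-complete [15]. Dynamics raise the first quantity to a double exponential and the second problem to PSPACE-completeness.

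## 5 Attack Identification

The canonical core does not depend on the matrices of the plant. One core can therefore serve all pairs of attack modes.

**Corollary 1.** *Theorems 1, 2, 3 and 4(1) hold for identifiability in the sense of Definition 2, with $n$ replaced by $2n$. The delay statement means that (2) holds for every $\Sigma_{qq'}$. The bounds on the core period and the delay do not depend on the number of modes.*

*Proof.* Each $\Sigma_{qq'}$ has order at most $2n$ and the same $k$ sensors. For Theorem 1, take a common multiple of the integers $\Lambda$ and the conjunction of the formulas. For Theorem 2, intersect the lists. The canonical core of a schedule under which $Q$ is identifiable lies in all of them. Theorems 3 and 4(1) apply to each pair. ∎

Thus, once an attack is sufficiently severe, its measurements separate from those of every attack of another mode within a time bounded independently of the periods.

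## 6 An Illustrative Example

Consider the unmanned aircraft of [1, Section 6]. It consists of two double integrators with an observer-based controller, so we may take $n=8$. Sensor 1 reports the spoofed GPS position and the observer state at every step. The severity output $z$ is the position deviation.

If sensor 1 is silent, the observer state is zero and the aircraft follows its open-loop dynamics. Hence $z_t$ is affine in $t$. A nonzero constant deviation is possible: it is the equilibrium under constant spoofing, and it lies in the reachable subspace. By Lemma 1, sensor 1 alone is insufficient.

In [1], a trusted position measurement is added every five steps. An affine function that vanishes on a progression is zero, so every period and phase assures detectability.

Now suppose that the off-board measurement is itself corrupted by a second attack input $b$, which a reference station also receives:

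$$
y^2_t=z_t+b_t,\qquad y^3_t=b_t.
$$

If $S_2$ and $S_3$ are disjoint, the attacker takes $b=-z$ on $S_2$ and $b=0$ elsewhere. If they meet, silence forces $z=0$ on a progression, and hence everywhere. With $N_1=1$, the formula of Theorem 1 is therefore equivalent to

$$
r_2-r_3\equiv0\pmod{\gcd(N_2,N_3)}.
$$

The periods $N_2=N_3=2$ with opposite phases leave the aircraft vulnerable. The much slower periods $N_2=1000$ and $N_3=1001$ are secure for all phases. In the latter case the frame period is $1{,}001{,}000$. Since $h=68$, the canonical core is sensor 1 alone, with $T=1$. Theorem 3 bounds the detection delay by eight steps.

## 7 Conclusion

For linear time-invariant plants with integer periods and phases, we have described all schedules that assure attack detectability by one finite formula. The underlying reduction also gives the infimal sampling cost, a delay bound independent of the frame period, and, for rational plants, a polynomial-time test for any fixed number of rates. The doubly exponential bounds are necessary, and the unrestricted decision problem is PSPACE-complete.

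These results concern the existence of a finite damage bound. The constant $K$ can grow as sensors are slowed, and we have not optimized the rates for a prescribed $K$. The construction of the full formula is effective, but we do not claim that it is efficient.

## Appendix A: Proof of Lemma 1

Use (3) with all sensors, so that $T=T_\sigma$.

Suppose the schedule is secure. By reachability, a silent trajectory on $[0,\infty)$ extends backward to an attack with finitely many nonzero samples. Form any finite sum of distinct frame shifts of this attack, with coefficients $c_l\in[-1,1]$. Its samples are bounded independently of the coefficients. Security then bounds $\sum_lc_lZ_{-l}$ independently of the coefficients. Choosing signs shows that every coordinate of $(Z_j)$ is absolutely summable. Thus $z_t\to0$.

Conversely, suppose that $z_t\to0$ along every silent trajectory. Then every silent attack has $z\equiv0$. Otherwise, let $j_0$ be its first block with $Z_{j_0}\ne0$. In a sum of its shifts by $l\ge0$ frames, the coefficients can be chosen successively so that the severity in block $j_0+l$ has norm at least one. This locally finite sum is a silent attack, which is a contradiction.

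Identify lifted attack inputs with formal Laurent series in the frame delay $s$. Then $Y=GU$ and $Z=G_zU$ for matrices $G,G_z$ over $\mathbb R(s)$. If $G=0$, the preceding paragraph finishes the proof.

Otherwise, the Smith form gives a polynomial matrix $P$ whose columns are a basis of the column space of $G$ and which has a polynomial left inverse $P^\sharp$ (a basic generator matrix [16]). In particular, $PP^\sharp G=G$. Choose $W$ over $\mathbb R(s)$ with $GW=P$.

Each column of $W$ is an attack that is eventually silent. The coefficients of $G_zW$ therefore tend to zero. Since its entries are rational functions, these coefficients decay exponentially. For any attack $U$, the attack $U-WP^\sharp Y$ is silent, so

$$
Z=G_zWP^\sharp Y.
$$

This is convolution with an absolutely summable sequence, which proves security. ∎

## Appendix B: Proof of Lemma 2

Let $\omega$ be an attack whose samples up to $\tau=t+d$ have norm at most one. Let $s$ be the largest multiple of $T_\sigma$ with $s+nT_\sigma\le\tau+1$.

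The linear map from trajectories on $[s,\tau]$ to their samples has a linear right inverse on its image. Up to frame shifts, only finitely many such maps occur. Hence there is a trajectory $\omega'$ on $[s,\tau]$ with the same samples as $\omega$ and with norm bounded independently of $\omega$ and $t$. By reachability, we extend $\omega'$ in both directions to a finitely supported attack, again with a uniform bound.

The attack $\omega-\omega'$ is silent on $[s,\tau]$, which contains $n$ full frames. Its state at $s$ thus has an infinite silent continuation. Let $\omega''$ equal $\omega-\omega'$ before $s$ and follow this continuation from $s$ on.

The attack $\omega-\omega'-\omega''$ is silent through $\tau$. By hypothesis, $\omega$ and $\omega'+\omega''$ have the same $z_t$. The samples of $\omega'+\omega''$ equal those of $\omega$ before $s$, and those of $\omega'$ from $s$ on. They are uniformly bounded, so security bounds $z_t$ uniformly. Homogeneity gives (2). ∎

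## Appendix C: Proof of Lemma 3

By the Cayley–Hamilton theorem, $\Phi^{-e}$ is a polynomial in $\Phi^e$. This proves (1).

Take $c\ge0$, and let $f$ be the characteristic polynomial of $\Phi$. Let $\mathcal G(c,e)$ be the space of real polynomials of degree less than $\deg f$ that are congruent modulo $f$ to $X^cP(X^e)$ for some polynomial $P$. By (1),

$$
\mathcal A(O)=\{g(\Phi):g\in\mathcal G(c,e)\}.
$$

We claim that a real polynomial $g$ of degree less than $\deg f$ belongs to $\mathcal G(c,e)$ if and only if

$$
g(\zeta X)-\zeta^cg(X)\in\big(f(X),f(\zeta X)\big)\subset\mathbb C[X]\qquad\text{whenever }\zeta^e=1. \tag{8}
$$

Necessity follows by substitution. For sufficiency, let $\lambda$ be a root of $f$, of multiplicity $m_\lambda$. Since $\lambda\ne0$, the map $X\mapsto X^e$ is locally invertible at $\lambda$. We may therefore write $X^{-c}g(X)=g_\lambda(X^e)$ near $\lambda$, with $g_\lambda$ analytic.

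If $\lambda'=\zeta\lambda$ is another root and $\zeta^e=1$, then near $X=\lambda$,

$$
g_{\lambda'}(X^e)-g_\lambda(X^e)=(\zeta X)^{-c}\big(g(\zeta X)-\zeta^cg(X)\big).
$$

By (8), $g_{\lambda'}-g_\lambda$ vanishes at $\lambda^e$ to order at least $\min(m_\lambda,m_{\lambda'})$. For each value of $\lambda^e$, select a root of largest multiplicity. Hermite interpolation of the selected germs gives a polynomial $P$ such that $P-g_\lambda$ vanishes to order at least $m_\lambda$ at $\lambda^e$, for every root $\lambda$. Hence $f$ divides $g-X^cP(X^e)$. Taking real parts of the coefficients proves the claim.

If $\zeta$ is not a ratio of roots of $f$, then $f(X)$ and $f(\zeta X)$ are coprime, and (8) is vacuous. Only roots of unity with $\zeta^e=\zeta^L=1$ matter. Thus $\mathcal G(c,e)=\mathcal G(c,\gcd(e,L))$, which proves (2).

If $f$ is rational, a ratio of two roots has degree at most $n^2$ over $\mathbb Q$. A root of unity of order $q$ has degree $\varphi(q)\ge\sqrt{q/2}$, so the relevant orders are at most $2n^4$.

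The space $\mathcal G(c,e)$ is then spanned by rational polynomials. For rational $g$, conjugation shows that it suffices to impose (8) for one primitive root $\zeta$ of each order $q\le2n^4$ dividing $e$. The condition can be written as

$$
g(\zeta X)-\zeta^cg(X)=u(X)f(X)+v(X)f(\zeta X),
$$

with $u,v\in\mathbb Q(\zeta)[X]$ of degree less than $\deg f$. In the power basis of $\mathbb Q(\zeta)$, this is a rational linear system of polynomial size, and it uses only $c\bmod q$. Solving these systems together and projecting onto $g$ proves (3). ∎

## Appendix D: Proof of Proposition 1

**Sufficiency.** Consider a silent trajectory on $[0,\infty)$. By Lemma 4(2), it equals $\mu_\xi+\omega$ from block $n$ on, where $\omega$ is a $J$-silent attack.

Let $j\in O_p$ with $j\ge n$. At this occurrence of $p$, the samples of $\mu_\xi$ equal those of $-\omega$. By Lemma 4(1), they are also the samples of a pulse. Shifting by $j$ blocks gives $\Phi^j\xi\in\mathcal K_p$. Lemma 3(1) extends this to all $j\in O_p$, so $\xi\in\mathcal H$.

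By (P) and Lemma 4(1), $\omega$ has zero severity. By (Z), the severity of $\mu_\xi$ tends to zero. Lemma 1 gives security.

**Necessity of (P).** Assume $N_i\ge hT$ for all $i\notin J$, and call the samples of these sensors *slow*. Any $h$ consecutive blocks contain at most one sample from each such sensor. Divide them into $k+1$ groups of $2n+1$ consecutive blocks. Some group contains no slow sample.

If a pulse has nonzero severity in some block, Lemma 4(1) gives a pulse with nonzero severity that is supported on $2n+1$ blocks. Shift it into the group without slow samples. The result is a silent attack with $z\ne0$, so the schedule is not secure.

**Necessity of (Z).** List the slow samples in time order. Cut the list wherever two consecutive block indices differ by more than $n$, and call the pieces *clusters*.

A cluster has at most $k$ samples. Indeed, $k+1$ consecutive samples of a cluster would lie within $kn+1\le h$ blocks, and two would come from the same sensor. Each cluster therefore lies within $h$ blocks and forms a pattern occurring at its first block.

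Let $\xi\in\mathcal H$. For each cluster, (5) provides a pulse that matches $\mu_\xi$ at the samples of that cluster. By Lemma 4(1), we may take this pulse to vanish more than $n$ blocks away from the interval spanned by the cluster. It then vanishes at the samples of every other cluster.

The sum of these pulses is locally finite. Subtracting it from $\mu_\xi$ gives a silent trajectory. By (P), this trajectory has the same severity as $\mu_\xi$. Lemma 1 now gives (Z). ∎

## Appendix E: Proof of Theorem 1

There are finitely many cores with $hT\le h^{2^k}$. Choose $\Lambda$ so that, for each of them, $L=\Lambda/T$ is an integer satisfying Lemma 3(2) for $\Phi|_{\mathcal V_1}$. Every positive multiple of $\Lambda$ has the same property.

For such a core, let $\mathcal O$ be a set of pairs $(p,c)$, where $p$ is a pattern and $0\le c<L$. Put

$$
\mathcal H(\mathcal O)=\{\xi\in\mathcal V_1:\Phi^j\xi\in\mathcal K_p\text{ whenever }(p,c)\in\mathcal O,\ j\equiv c\!\!\pmod L\}.
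$$

Call the core together with $\mathcal O$ a *certificate* if (P) holds and (Z) holds with $\mathcal H(\mathcal O)$ in place of $\mathcal H$. There are finitely many certificates. A schedule *satisfies* a certificate if:

- **(a)** for each $i\in J$, the set $S_i$ contains the progression prescribed by the core;
- **(b)** for each $(p,c)\in\mathcal O$, the set $O_p$ meets $c+L\mathbb Z$.

**A schedule is secure exactly when it satisfies a certificate.** By Lemma 3(2), replacing each $O_p$ in (5) by $O_p+L\mathbb Z$ does not change $\mathcal H$.

Suppose a schedule satisfies a certificate. Discard samples of the sensors in $J$ so that it extends the core. By (b), the resulting schedule has $\mathcal H\subset\mathcal H(\mathcal O)$. It is secure by the sufficiency part of Proposition 1, which places no restriction on the other periods. Restoring the samples preserves security.

Conversely, take the canonical core of a secure schedule. Let $\mathcal O$ consist of all $(p,c)$ for which $O_p$ meets $c+L\mathbb Z$. Then $\mathcal H=\mathcal H(\mathcal O)$. By (4) and the necessity part of Proposition 1, this is a certificate, and the schedule satisfies it.

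**Conditions (a) and (b) are conjunctions of statements (6).** A prescribed progression $r+N\mathbb Z$ has $N\mid\Lambda$. Hence $S_i$ contains it exactly when

$$
N\in S_i-S_i\quad\text{and}\quad r\in S_i-S_0.
$$

Condition (b) says that the classes $cT+S_0$ and $S_i-d$, for $(i,d)\in p$, have a common element. By the Chinese remainder theorem, finitely many residue classes have a common element if and only if they meet pairwise. Thus (b) is equivalent to

$$
cT+d\in S_i-S_0,\qquad d-d'\in S_i-S_{i'} \tag{9}
$$

for all $(p,c)\in\mathcal O$, all $(i,d)\in p$, and all other $(i',d')\in p$. The disjunction over the certificates is $\Psi$.

**Computability.** For a rational plant, Lemma 3(3) allows

$$
\Lambda=\operatorname{lcm}(1,\dots,2n^4)\cdot\operatorname{lcm}(1,\dots,h^{2^k}).
$$

The space $\mathcal V$ is a projection of the solution space of the $n$-block nulling equations. The matrix $M$ is found from linear equations on a basis of $\mathcal V$.

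By Lemma 4(1), condition (P) needs to be checked only for pulses supported on $2n+1$ blocks. Likewise, $\mathcal K_p$ is determined by pulses supported on blocks $-n,\dots,h+n-1$. Both are finite linear problems. Lemma 3(3) then gives $\mathcal H(\mathcal O)$.

To test (Z) on a subspace $\mathcal H$, form $\mathcal H'=\sum_{j<n}\Phi^j\mathcal H$. Take its quotient by the vectors of $\mathcal H'$ that are unobservable for $(\mathbf E+\mathbf FM,\Phi)$, and let $\bar\Phi$ be the induced map. The vectors with decaying severity form a $\Phi$-invariant subspace, so (Z) holds exactly when $\bar\Phi$ is Schur stable. Equivalently, $P-\bar\Phi^{\mathsf T}P\bar\Phi=I$ has a unique solution and that solution is positive definite. This is decided by rational linear algebra and leading principal minors. ∎

## Appendix F: Proof of Proposition 2

The construction uses the idea of sharing a secret according to a monotone formula [17]. Write $\Psi$ as a disjunction of conjunctions, called clauses. We may assume that each statement has $i\le j$, $j\ge1$ and $d\ge0$.

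Introduce an attack input $\theta$, and put $z=\theta$. For each occurrence $\alpha=(i,j,d)$ of a statement, introduce two further attack inputs $\theta^\alpha$ and $b^\alpha$. The plant stores sufficiently many past inputs, so $A$ is nilpotent. The sensors report the following signals.

- Sensor $k+1$ reports every difference $\theta^\alpha_t-\theta^\alpha_{t-1}$. For each clause, it also reports $\theta_t-\sum_\alpha\theta^\alpha_t$, summed over that clause.
- For $\alpha=(i,j,d)$, sensor $j$ reports $\theta^\alpha_t+b^\alpha_{t-d}$.
- If $i\ge1$, sensor $i$ reports $b^\alpha_t$. If $i=0$, sensor $j$ reports $b^\alpha_t$, and sensor $k+1$ reports $b^\alpha_t-b^\alpha_{t-\Lambda}$.

Put $R_\alpha=N_i\mathbb Z$ if $i\ge1$, and $R_\alpha=N_j\mathbb Z+\Lambda\mathbb Z$ if $i=0$. Statement $\alpha$ is true exactly when $R_\alpha$ meets $N_j\mathbb Z-d$.

On a silent trajectory, $\theta^\alpha$ is constant. At nonnegative times, $b^\alpha$ is zero on $R_\alpha$ and equals $-\theta^\alpha$ on $N_j\mathbb Z-d$. A true statement therefore forces $\theta^\alpha=0$, and a true clause forces $z=0$.

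If $\Psi$ is false, choose one false statement in each clause. For these occurrences, put $\theta^\alpha=1$, with $b^\alpha=0$ on $R_\alpha$ and $b^\alpha=-1$ elsewhere. Put $\theta=1$ and set all other inputs to zero. This trajectory is silent and has $z\equiv1$. Lemma 1 completes the proof. ∎

## Appendix G: Proof of Proposition 3

Write $x^0=a$, and consider

$$
x^i_{t+1}=\lambda_ix^i_t+x^{i-1}_t,\qquad y^i_t=x^i_t\quad(1\le i\le k),\qquad z=(x^1,\dots,x^k).
$$

The numbers $\lambda_i\in(0,1)\cap\mathbb Q$ are chosen below. Put $P_0=1$ and $P_j=P_{j-1}(P_{j-1}+1)$, so that $P_j\ge2^{2^{j-1}}$ for $j\ge1$. Use zero phases and the periods

$$
N_j=P_{j-1}+1\quad(j<k),\qquad N_k=P_{k-1}.
$$

The first $k-1$ periods are Sylvester's numbers $2,3,7,43,\dots$. Since $1/N_j=1/P_{j-1}-1/P_j$ for $j<k$, we have $\sum_j1/N_j=1$.

**Claim.** The numbers $\lambda_1,\dots,\lambda_{k-1}$ can be chosen so that the following holds for $0\le j<k$. The inputs on $[0,P_j)$ that keep sensors $1,\dots,j$ silent on $[0,P_j]$, starting from the zero state, form a line.

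This is clear for $j=0$. Assume it for $j<k-1$, and write $P=P_j$. Let $\phi(u)$, $0\le u<P$, be the signal $x^j$ produced by a generator of the line. All of $x^1,\dots,x^j$ are sampled at time $P$ and vanish there. If $\phi$ were zero, the state equations would successively give $x^{j-1}=\dots=x^0=0$. Hence $\phi(u_0)\ne0$ for some $u_0$.

An input on $[0,P(P+1))$ that keeps the first $j$ sensors silent is a concatenation of multiples $c_0,\dots,c_P$ of the generator. Write $\lambda=\lambda_{j+1}$. Sensor $j+1$ is silent exactly when $\sum_t\lambda^{-t}x^j_t=0$ over each interval $[l(P+1),(l+1)(P+1))$. These equations are

$$
\alpha_lc_l+\lambda^{-P}\beta_lc_{l+1}=0\quad(0\le l<P), \tag{10}
$$

where

$$
\alpha_l=\sum_{u\ge l}\lambda^{-u}\phi(u),\qquad\beta_l=\sum_{u\le l}\lambda^{-u}\phi(u).
$$

Outside a finite set of values of $\lambda$, we have $\alpha_l\ne0$ for $l\le u_0$ and $\beta_l\ne0$ for $l\ge u_0$. Choose such a $\lambda$. Any value of $c_{u_0+1}$ then determines a unique solution of (10), by recursion in both directions. This proves the claim. Since $\beta_{P-1}\ne0$, a nonzero solution has $c_l\ne0$ for some $l<P$.

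**Security.** Take the signal $\phi$ at level $k-1$, and choose $\lambda_k$ with $\sum_u\lambda_k^{-u}\phi(u)\ne0$. A silent trajectory has zero state at every multiple of $P_{k-1}$. On each frame its input is a multiple of the generator, and sensor $k$ forces that multiple to be zero. Lemma 1 gives security.

**Delay.** Apply the generator at level $k-1$ from rest. All samples before time $P_{k-1}$ vanish. By the last observation in the proof of the claim, the state is nonzero at some time at most

$$
P_{k-2}^2=P_{k-1}-P_{k-2}.
$$

The detection delay is therefore at least $P_{k-2}\ge2^{2^{k-3}}$.

**The core.** Every secure schedule for this plant has $\sum_i1/N_i\ge1$. Otherwise, on a long interval, the number of inputs exceeds the number of samples plus $k$. There is then a nonzero silent trajectory from the zero state to the zero state, and it has $z\ne0$.

A core with property (2) of Theorem 2 must consequently have total rate at least one. Our schedule has total rate exactly one, so the only such core that it can extend is the whole schedule. Its largest period is $P_{k-1}\ge2^{2^{k-2}}$. ∎

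## Appendix H: Proof of Theorem 4

**The algorithm.** Compute the canonical core and test (P) and (Z). By Proposition 1, this decides security. We first limit the number of patterns.

For each block $j$, let

$$
\pi(j)=\{(i,d):i\notin J,\ 0\le d<hT,\ jT+d\in S_i\}.
$$

By (4), this is a pattern. Every pattern occurring at $j$ is a subset of it. Thus, in (5), it suffices to use any family of patterns that contains all the $\pi(j)$.

Consider the sensors outside $J$ that have one given period $N$. Their part of $\pi(j)$ is either empty or determined by any one of its elements $(i,d)$, because that element gives $jT\equiv r_i-d\pmod N$. We can therefore enumerate a suitable family of at most $(khT+1)^\kappa$ patterns.

For each pattern, compute $O_p$ by the Chinese remainder theorem and $\mathcal K_p$ as in Appendix E. If $O_p\ne\emptyset$, use Lemma 3(3) to write the condition $\mathcal A(O_p)\xi\subset\mathcal K_p$ as linear equations. Stack all these equations to obtain $\mathcal H$. Then test (P) and (Z) as in Appendix E.

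The procedure has a fixed number of stages of rational linear algebra. All dimensions and bit lengths are polynomial in $\ell$ and $(khT+1)^\kappa$. Since $hT\le h^{2^\kappa}$, part (1) follows.

**Membership in PSPACE.** Take all sensors as the core, so that $\mathcal H=\mathcal V_1$. Forming (3) and running the test take a fixed number of stages of matrix products, powers, determinants, ranks and linear solves. The objects have size $2^{\ell^{O(1)}}$.

Over $\mathbb Q$, these operations are in uniform NC [18, 19], and hence use space polylogarithmic in their input size. Composing them, with intermediate bits recomputed when needed, uses space $\ell^{O(1)}$.

**Hardness.** We use the idea of a small memory driven by an external clock [20]. Let

$$
Q_1b_1\cdots Q_mb_m\ \psi(b)
$$

be a quantified Boolean formula, with $\psi$ in conjunctive normal form. Deciding its truth is PSPACE-complete [15]. Let $P>2^m$ be the product of the first $m+1$ primes.

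*Step 1: a clocked automaton.* The automaton has states $0,\dots,m$. In round $\tau\in\mathbb Z$, it uses $u=\tau\bmod P$. If $u\ge2^m$, it goes to state 0. Otherwise, let $b_1\dots b_m$ be the binary digits of $u$, most significant first. State 0 is *active* if $u=0$, and state $i\ge1$ is active if $b_i=1$. An inactive state is kept.

From an active state, the automaton evaluates $\beta=\psi(b)$. It goes to the largest $i$ such that $b_i=0$ and $\beta$ does not settle $Q_i$. Here true settles $\exists$ and false settles $\forall$. If there is no such $i$, it halts when $\beta$ is true, and goes to state 0 when $\beta$ is false.

Started in state 0 at $u=0$, this is a depth-first evaluation of the quantifier tree. A right subtree is skipped when the left subtree settles the node. The value of a completed subtree is that of its last visited leaf, and state $i$ becomes active exactly at the first leaf of the pending right subtree. This run therefore halts if and only if the formula is true.

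Every run that has not halted enters state 0 after a round with $u=P-1$. Thus all runs halt if the formula is true, and some run never halts if it is false.

*Step 2: a graph controlled by residues.* The binary digits of $u$ are computable in logarithmic space from its residues modulo the first $m+1$ primes [21, 22]. One round is therefore computable in logarithmic space from the formula, the state and these residues.

Form nodes from pairs consisting of a step number and a configuration of this computation. There are polynomially many nodes, constructible in polynomial time. Number them $0,\dots,s-1$ in order of step number.

Node $\nu$ inspects one residue $\tau\bmod p_\nu$. According to its value, the node halts, passes to a later node of the same round, or passes to an initial node of the next round. Configurations that are invalid or exhaust the step bound pass to the next round's initial node for state 0.

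Identify node $\nu$ of round $\tau$ with time $t=s\tau+\nu$. We obtain a partial map satisfying $t<\operatorname{next}(t)<t+2s$, undefined where the computation halts. If the formula is true, every orbit is finite. If it is false, some orbit is infinite.

*Step 3: the sensors.* For each node $\nu$ and each residue $\rho$ modulo $p_\nu$, consider the class

$$
t\in s\rho+\nu+sp_\nu\mathbb Z.
$$

On this class, $\operatorname{next}(t)-t$ is either constant or everywhere undefined. Introduce a scalar sensor with period $N=sp_\nu$ and phase zero. At the first multiple of $N$ not less than $t+2s$, it reports

$$
a_t-a_{\operatorname{next}(t)},
$$

or $a_t$ if $\operatorname{next}(t)$ is undefined. The lags are constant on the class, positive, and less than $N+2s$. All sensors are therefore fixed linear functions of the state of one shift register of polynomial length. The periods are also polynomially bounded. Put $z=x$.

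If the formula is true, silence propagates $a_t$ along a finite orbit to a value that must be zero. Hence $a_t=0$ for all $t\ge0$, and the schedule is secure by Lemma 1.

If the formula is false, put $a_t=1$ when the orbit of $t$ is infinite, and $a_t=0$ otherwise. Every sample vanishes, but $z_t$ does not tend to zero. By Lemma 1, the schedule is not secure. ∎
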